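# Optimal Filtering of Recurrent Networks in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent generative model is a deep network in which every layer uses the same weights. Estimating its hidden states from noisy recordings is a high-dimensional nonlinear filtering problem. This paper solves that problem for large random networks in their stationary regime. The weights are rotationally invariant with arbitrary gain, so chaotic networks are included. Started from one known state, a version of multi-layer vector approximate message passing (ML-VAMP) attains the Bayes-optimal filtering error in $O(N^2)$ operations, up to a term that vanishes with the time step. On time average, this holds uniformly in the length of the recording. The analysis also covers the mutual information, posterior sampling, smoothing, unrecorded neurons, and the steady-state Bayes error when no state is known. It uses neither the replica method nor uniqueness of a fixed point. For asynchronous networks the required stationarity is proved. For synchronous networks it is an assumption on the mean-field autocovariance.

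## I. Introduction

### A. Inference with Recurrent Generative Priors

We study $N$ neurons with states $x(t)\in\mathbb R^N$ and outputs $v(t)=\phi(x(t))$:

$$u(t)=Wv(t),\tag{1a}$$

$$x(t+1)=(1-A(t))\,x(t)+A(t)\,u(t)+\sigma\sqrt{A(t)}\,\zeta(t),\tag{1b}$$

$$y(t)=\sqrt{\gamma\delta}\;\theta\,v(t)+\nu(t).\tag{1c}$$

All operations except multiplication by $W$ are componentwise. The noises $\zeta,\nu$ are i.i.d. standard Gaussian. The vector $\theta$ has i.i.d. Bernoulli($\rho$) entries and marks the recorded neurons. The time step is $\delta$, and $\gamma$ is the signal-to-noise ratio (SNR) per unit time. We treat two update rules.

- *Asynchronous:* the $A_i(t)$ are i.i.d. Bernoulli($\delta$). For $\phi=\operatorname{sign}$ this is an asymmetric kinetic Ising model [5].
- *Synchronous:* $A_i(t)=\delta$. This is the Euler scheme for the noisy rate network of Sompolinsky, Crisanti and Sommers [4].

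Both are standard models of high-dimensional chaos. The inference problem is:

$$\text{estimate } v(t) \text{ from } W,\ \theta,\ x(0) \text{ and } y(1),\dots,y(T).\tag{2}$$

The case $t=T$ is *filtering*, and $t<T$ is *smoothing*. Unrolled in time, (1) is a stochastic multi-layer network like that of Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [1], but with tied weights and skip connections.

### B. Analysis via Message Passing

The authors of [1] ask how accurately hidden signals can be estimated, and whether an efficient method reaches that accuracy. For independent weights, they show that ML-VAMP does so under two conditions: the replica prediction is correct, and the state evolution (SE) has a unique fixed point. The second condition is a real restriction. When it fails, message passing can stall far above the Bayes error.

For (1), neither condition is needed. The proof counts the mutual information between states and recordings twice. Revealing the recordings one frame at a time bounds it from above by the prediction errors of any algorithm. Revealing the states one frame at a time bounds it from below by what any algorithm learns about the next state.

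For ML-VAMP, these two bounds are the rise and the fall of one potential along a path of fixed points. They agree unless the fixed point jumps. Stationarity prevents jumps: an extra frame of recordings is worth less than that frame together with an extra known state, and the two together only translate the problem in time.

### C. Main Contributions

- ML-VAMP is an asymptotically optimal filter at every gain, SNR and recorded fraction. Its SE gives the Bayes error and the mutual information, and it yields an approximate posterior sampler (Theorem 4).
- It is optimal for smoothing and for unrecorded neurons, given an arbitrarily small margin in $\gamma$ or $\rho$ (Theorem 5).
- Its long-run error is also the steady-state error of the optimal filter that is given no state at all (Theorem 6).

To our knowledge, no efficient filter was previously proved asymptotically optimal for a nonlinear random network at arbitrary coupling strength.

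### D. Prior Work

Standard particle filters need a number of particles exponential in the dimension [6]. Rebeschini and van Handel obtained dimension-free bounds for weakly interacting systems [7], and showed that infinite-dimensional filters can have phase transitions [8]. A recent product-form approximation requires structural assumptions on the model [9].

For feedforward networks, information formulas were proposed in [10], [11] and proved for independent Gaussian weights in [11], [12]. Hidden spins in kinetic Ising models were studied by non-rigorous methods in [13], [14]. Message passing for signals with independent Markov coordinates was developed in [16].

Our updates are those of matrix-valued ML-VAMP [2], and the initial forecast is in the spirit of [15]. The potential is an expectation-consistent free energy of the kind used in [1], [10]. The proof adapts the area argument of coding theory [19] and the shift argument behind threshold saturation [17], [18]. Threshold saturation requires a designed band structure. Here there is one dense matrix, and the order parameters are matrices indexed by pairs of times. The SE proof uses the conditioning method of [20], [3].

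## II. ML-VAMP on a Ring

### A. Problem Formulation

**Assumption 1.** The weights are $W=V_1\operatorname{diag}(\lambda)V_0$, with $V_0,V_1$ independent Haar orthogonal matrices. The singular values $\lambda_i$ are deterministic and uniformly bounded. Their empirical law converges to that of $\Lambda$, and $g^2=\mathbb E\Lambda^2$. The activation satisfies $|\phi|\le1$ and is Lipschitz between finitely many jumps. Also $\sigma,\gamma,\rho>0$ and $\delta\le1/2$. The network starts at time $-t_0$ from i.i.d. $\mathcal N(0,\kappa)$ states, with $\kappa>0$. All sources of randomness are independent.

As $N\to\infty$, a neuron behaves like one copy of (1b) driven by a centered Gaussian process $u$, with

$$\mathbb E\,u(t)u(t')=g^2K(t,t'),\qquad K(t,t')=\mathbb E\,v(t)v(t').\tag{3}$$

These mean-field equations determine $K$ one step at a time. Appendix D includes their proof.

**Definition 1.** The network *relaxes* if $K(t,t')$ converges as $t_0\to\infty$, for all integers $t,t'$.

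**Proposition 1.** Let $\kappa$ solve $\kappa=\sigma^2+g^2\,\mathbb E\phi(\sqrt\kappa Z)^2$, where $Z\sim\mathcal N(0,1)$. Such a $\kappa$ exists, and the asynchronous network then relaxes for all $\phi,g,\sigma,\delta$.

*Proof.* See Appendix A.

For synchronous networks, relaxation is the usual assumption of dynamical mean-field theory, and we do not prove it. From now on the network is assumed to relax for each $\delta$ considered. The limiting kernel is shift invariant. It defines a stationary neuron, which we call the case $t_0=\infty$.

The proofs need slightly more general sensors. Fix a window of frames $1,\dots,n$ and a delay $d\ge1$. Each neuron has a known i.i.d. label $\theta$ from a finite set, with probabilities $\pi_\theta>0$. At time $t$ it reports $v(t)$ in Gaussian noise at SNR $\gamma_\theta\delta$. If $t>d$, it also reports $v(t-d)$ at SNR $\varepsilon_\theta\delta$. Its reports $y$ up to time $T$ have precision matrix

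$$\Gamma^T_\theta=\delta\,(\gamma_\theta\Pi_T+\varepsilon_\theta\Pi_{T-d}),$$

where $\Pi_T$ projects onto frames $1,\dots,T$. Model (1c) has $\gamma_\theta=\gamma\theta$ and $\varepsilon_\theta=0$.

For $0\le s\le T\le n$, *problem $(s,T)$* has as data $W$, the labels, $x(0),\dots,x(s)$, and the reports up to time $T$.

We write $\langle D,B\rangle=\operatorname{Tr}DB$. Constants $C$ never depend on $N,t_0,\delta,n,d,s$ or $T$.

### B. Estimation Functions

View the network as a ring of two layers. Layer 0 consists of the neurons. Layer 1 consists of linear units that multiply by $\lambda_i$. The matrix $V_\ell$ carries the outputs of layer $\ell$ to the inputs of layer $1-\ell$.

In the limit, a unit has a Gaussian input path $p$ and an output path $q$. For a neuron, $(p,q)=(u,v)$. For a linear unit, $p$ has kernel $K$ and $q=\Lambda p$. A unit receives a forward message $m$ and a backward message $h$, modeled as

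$$p=m+e,\quad e\sim\mathcal N(0,\Sigma),\qquad h=Rq+z,\quad z\sim\mathcal N(0,R).\tag{4}$$

Here $m$ is a centered Gaussian path, and $e$ vanishes at times $\le0$. The variables $m,e,z$ and the unit's private randomness are independent. Matrices are $n\times n$ and act on frames $1,\dots,n$. We always require $\Sigma$ to vanish on frames $t<s$, so that $x(\le s)$ is independent of $e$.

The *local data* are $\Lambda$ for a linear unit and $(\theta,x(\le s),y)$ for a neuron. Let $\mathcal G$ be generated by $m$, $h$ and the local data. Define the *score*

$$\chi(t)=\sqrt{A(t)}\,\zeta(t)/\sigma\quad\text{(neuron)},\qquad \chi=\Lambda z\quad\text{(linear unit)}.$$

The estimation functions and their moments are

$$\hat q=\mathbb E[q|\mathcal G],\quad \hat\chi=\mathbb E[\chi|\mathcal G],\quad \mathcal E=\mathbb E(q-\hat q)(q-\hat q)^{\mathsf T},\quad \mathcal F=\mathbb E\hat\chi\hat\chi^{\mathsf T}.$$

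We write $\mathcal E_{[\theta]}$ for the error matrix of a neuron conditional on its label. The outgoing messages and their parameters are

$$m^+=(\mathrm{Id}-\mathcal ER)^{-1}(\hat q-\mathcal Eh),\qquad \Sigma^+=(\mathrm{Id}-\mathcal ER)^{-1}\mathcal E,\tag{5a}$$

$$h^-=(\mathrm{Id}-\mathcal F\Sigma)^{-1}(\hat\chi+\mathcal Fm),\qquad R^-=(\mathrm{Id}-\mathcal F\Sigma)^{-1}\mathcal F.\tag{5b}$$

This form of the updates allows singular $\Sigma$ and $R$. By the Markov property, none of them depends on data before time 0.

### C. The Algorithm

The algorithm starts with a *forecast*, in which $R=0$ and the reports are ignored. A neuron's $\hat q(t+1)$ then involves $m$ and $\Sigma$ only up to frame $t$. So the equations $\Sigma_0=\mathcal E_0(\Sigma_1)$ and $\Sigma_1=g^2\Sigma_0$ have a unique solution, found one frame at a time.

**Algorithm 1 (ML-VAMP on a ring).**

1. Set $m_1(0)=W\phi(x(0))$ and $h_0=h_1=0$.
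2. For $t=1,\dots,n$, compute the neurons' forecasts $\hat q(t)$ from $m_1$. Set $m_0(t)=V_0\hat q(t)$ and $m_1(t)=W\hat q(t)$.
3. Repeat $k$ times, for both layers in parallel. Each unit of layer $\ell$ applies (5) to its row of $(m_{1-\ell},h_\ell)$. Then set $m_\ell=V_\ell m^+$ and $h_{1-\ell}=V_{1-\ell}^{\mathsf T}h^-$.
4. Return the neurons' $\hat q$.

The parameters $X=(\Sigma_0,\Sigma_1,R_0,R_1)$ start from the forecast and follow the SE

$$\Sigma_\ell\leftarrow\Sigma^+_\ell(\Sigma_{1-\ell},R_\ell),\qquad R_{1-\ell}\leftarrow R^-_\ell(\Sigma_{1-\ell},R_\ell).\tag{6}$$

### D. Computational Complexity

As in [1], the singular value decomposition is available in advance. Given $W$, it carries no information about the signal. Linear units have the explicit formulas

$$\hat\chi=\Lambda(\mathrm{Id}+\Lambda^2R\Sigma)^{-1}(h-\Lambda Rm),\qquad \hat q=\Lambda(m+\Sigma\hat\chi).\tag{7}$$

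The neuron functions have $O(n)$ arguments and do not depend on $N$. We implement them by bounded Lipschitz approximations, which may be piecewise linear. The cost is therefore $O(N^2)$. The constant depends on $\delta$, $n$ and the accuracy, and we do not estimate it.

## III. Fixed Points of the State Evolution

In this section $t_0=\infty$. Write $X\preceq X'$ if $\Sigma'_\ell\preceq\Sigma_\ell$ and $R'_\ell\succeq R_\ell$ for both $\ell$.

**Theorem 1.** In problem $(s,T)$, the iterates of (6) increase to a fixed point $X^{s,T}$.

(a) $X^{s,T}$ increases with $s$, with $T$, and with the precisions of the sensors.

(b) The matrices $R_\ell$ and $\mathcal F_\ell$ are at most $C\delta\,\mathrm{Id}$.

(c) Let $D$ be any of $\Sigma_\ell,\mathcal E_\ell,\mathcal E_{[\theta]}$. Then $D^{s,T}\preceq CK$, it vanishes on frames $\le s$, and its entries do not depend on $n$. For $T,t,t'<n$,

$$D^{s+1,T+1}(t+1,t'+1)=D^{s,T}(t,t').\tag{8}$$

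*Proof.* See Appendix C.

The two ways of counting information give two single-neuron quantities:

$$a_T=\frac12\sum_\theta\pi_\theta\big\langle\mathcal E^{0,T}_{[\theta]},\,\Gamma_\theta^{T+1}-\Gamma_\theta^T\big\rangle,\qquad b_s=I\big(x(s+1);\,y,h\mid m,\theta,x(\le s)\big).$$

Here $b_s$ is evaluated in problem $(s,n)$ at $X^{s,n}$.

**Theorem 2 (Balance).**

$$\Big|\sum_{T=0}^{n-1}a_T-\sum_{s=0}^{n-1}b_s\Big|\le C(1+n\delta)\,\delta^{1/4}.$$

*Proof.* See Appendix C.

## IV. Analysis in the Large-System Limit

### A. SE Analysis

Let $Z_i$ list the label, states, inputs, outputs and reports of neuron $i$ at times $0,\dots,n$, together with its messages after $k$ rounds.

**Theorem 3.** Fix $(s,T)$, $k$, a finite $t_0$ and $\epsilon>0$. The Lipschitz approximations in Algorithm 1 can be chosen, independently of $N$, so that the following holds. The $Z_i$ can be coupled to i.i.d. copies $\bar Z_i$ of the same list under (4), with the $k$th SE parameters, so that

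$$\mathbb P\Big(\frac1N\sum_i\|Z_i-\bar Z_i\|^2\le\epsilon\Big)\to1.$$

As $t_0\to\infty$, these parameters and the error matrices converge to those for $t_0=\infty$.

*Proof.* See Appendix D.

### B. Bayes Optimality

Return to the sensors (1c). Let $\mathsf{mmse}_{\rm rec}(t|T)$ and $\mathsf{mmse}_{\rm hid}(t|T)$ be the minimum mean-squared errors in (2), per recorded and per unrecorded neuron. Let $\mathsf{mse}_{\rm rec}(t|T)$ and $\mathsf{mse}_{\rm hid}(t|T)$ be the corresponding entries $\mathcal E^{0,T}_{[\theta]}(t,t)$. By Theorems 1 and 3, ML-VAMP attains the latter to any accuracy.

Below, $o(1)$ denotes a term that vanishes as $N\to\infty$ and then $t_0\to\infty$, with everything else fixed.

**Theorem 4 (Optimal filtering).** For every $T\ge1/\delta$:

(a) The filtering errors satisfy

$$\frac1T\sum_{t=1}^T\big|\mathsf{mmse}_{\rm rec}(t|t)-\mathsf{mse}_{\rm rec}(t|t)\big|\le C\delta^{1/6}+o(1).$$

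(b) Let $I_T$ be the mutual information between the states and recordings at times $1,\dots,T$, given $W,\theta,x(0)$. Then

$$\Big|\frac{I_T}{NT\delta}-\frac{\rho\gamma}{2T}\sum_{t=1}^T\mathsf{mse}_{\rm rec}(t|t)\Big|\le C\delta^{1/6}+o(1).$$

(c) Let $P$ be the posterior law of $x(1),\dots,x(T)$. There is a data-dependent law $Q$, which can be sampled with $T$ runs of Algorithm 1, such that

$$\frac{\mathbb E\,D_{\rm KL}(P\|Q)}{NT\delta}\le C\delta^{1/4}+o(1).$$

**Theorem 5 (Fixed times, smoothing and hidden neurons).** Fix $\tau>0$ and $\gamma'>\gamma$. There is a function $\eta(\delta)$, tending to zero as $\delta\to0$, such that for all $1\le t\le T\le\tau/\delta$,

$$\mathsf{mse}_{\rm rec}(T|T)\le\mathsf{mmse}_{\rm rec}(T|T)+\eta(\delta)+o(1),$$

$$\mathsf{mse}_{\rm rec}(t|T;\gamma',\rho)\le\mathsf{mmse}_{\rm rec}(t|T;\gamma,\rho)+\eta(\delta)+o(1).$$

Likewise, for fixed $\rho<\rho'<1$,

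$$\mathsf{mse}_{\rm hid}(t|T;\gamma,\rho')\le\mathsf{mmse}_{\rm hid}(t|T;\gamma,\rho)+\eta(\delta)+o(1).$$

The SE errors are monotone in $\gamma$ and $\rho$ and lie in $[0,1]$. Integrated over either parameter, a margin therefore changes them by at most its own size. So no interval of parameters on which ML-VAMP is suboptimal survives as $\delta\to0$.

### C. The Steady State

The sequence $\mathsf{mse}_{\rm rec}(T|T)$ is nondecreasing. Call its limit $\mathsf{mse}_\infty$. Now start the network at time 0 and reveal no state. Let $\mathsf{mmse}^*(t)$ be the Bayes error per recorded neuron given only $W,\theta,y(1),\dots,y(t)$.

**Theorem 6.**

$$\limsup_{T\to\infty}\limsup_{N\to\infty}\Big|\frac1T\sum_{t=1}^T\mathsf{mmse}^*(t)-\mathsf{mse}_\infty\Big|\le C\delta^{1/6}.$$

*Proofs of Theorems 4–6.* See Appendix E.

Thus the known state has no lasting statistical value. Its role is to start the algorithm.

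## V. Conclusion

A large random recurrent network in its stationary regime can be filtered optimally and efficiently, however strong its interactions. Three questions remain open here: whether synchronous networks always relax, when an efficient filter can start without a known state, and whether the horizon can grow with $N$.

## Appendix A. The Mean-Field Process

**Lemma 1.** For $t_0\le\infty$, the mean-field state $x(t)$ has second moment and density at most $C$. Moreover,

$$\mathbb E(v(t)-v(t'))^2\le C(\delta|t-t'|)^{1/3}.\tag{9}$$

*Proof.* Convexity gives $\mathbb Ex(t+1)^2\le(1-\delta)\mathbb Ex(t)^2+\delta(g^2+\sigma^2)$. Given $A$, the state is Gaussian. Its component independent of $u$ has a variance $w(t)$ with $w(t+1)=(1-A)^2w(t)+\sigma^2A$. Hence $w\ge\min(\kappa,\sigma^2/2)$, which bounds the density.

Split each increment of $x$ into $\delta(u-x)$ and the martingale difference $(A-\delta)(u-x)+\sigma\sqrt A\zeta$. This gives $\mathbb E(x(t)-x(t'))^2\le C\delta|t-t'|$.

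For any random variables $Y,Y'$ and any $r>0$,

$$\mathbb E(\phi(Y)-\phi(Y'))^2\le C\Big[r^2+\mathbb P(Y\text{ is within }r\text{ of a jump})+\frac{\mathbb E(Y-Y')^2}{r^2}\Big].\tag{10}$$

Take $r=(\delta|t-t'|)^{1/3}$ if this is at most 1. Otherwise (9) is trivial. ∎

Replacing $x(t-j)$ by zero, with the input unchanged, alters $x(t)$ by at most $C(1-\delta)^j$ in mean square. We call this *forgetting*. It defines the stationary neuron as a convergent series. It also shows that finite-dimensional laws converge as $t_0\to\infty$, so (3) holds at $t_0=\infty$.

**Proof of Proposition 1.** A solution $\kappa\in[\sigma^2,\sigma^2+g^2]$ exists by the intermediate value theorem. Extend $A$ to all integer times, and let $\tau$ be the last update time before $t$. Then $x(t)=u(\tau)+\sigma\zeta(\tau)$ if $\tau\ge-t_0$, and $x(t)=x(-t_0)$ otherwise. By induction, each of these variables is $\mathcal N(0,\kappa)$.

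Let $f(c)=\mathbb E\phi(Y)\phi(Y')$ for centered jointly Gaussian variables with variances $\kappa$ and covariance $c$. The Hermite expansion shows that $f$ is nonnegative and nondecreasing on $[0,\kappa]$. Set $K=0$ when either argument is less than $-t_0$. For $t,t'\ge-t_0$,

$$K(t,t')=\mathbb P(\tau=\tau')f(\kappa)+\mathbb E\big[\mathbf 1_{\tau\ne\tau'}\,f(g^2K(\tau,\tau'))\big].$$

Since $\tau<t$ and $\tau'<t'$, induction on $\max(t,t')$ shows that $K(t,t')$ is nonnegative and nondecreasing in $t_0$. It is at most 1, so it converges. ∎

## Appendix B. Single Units

We use two standard results. The I-MMSE relation [21] states that, for square-integrable $U$ and an independent standard Gaussian vector $Z$,

$$I(U;U+Z\mid\mathcal G)=\frac12\int_0^1\mathbb E\big\|U-\mathbb E[U\mid\mathcal G,\sqrt rU+Z]\big\|^2\,dr.\tag{11}$$

If $\mu$ has a smooth positive density $f$ with respect to $\mathcal N(0,\mathrm{Id})$, then

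$$\frac12\Big\|\int\xi\,d\mu\Big\|^2\le D_{\rm KL}(\mu\,\|\,\mathcal N(0,\mathrm{Id}))\le\frac12\int\|\nabla\log f\|^2d\mu.\tag{12}$$

The lower bound is the entropy inequality for linear test functions. The upper bound is the logarithmic Sobolev inequality [22].

A primed unit model *refines* an unprimed one if $\Sigma'\preceq\Sigma$, $R'\succeq R$, and it has at least the same local data. A higher SNR counts as additional independent reports. Couple the two models by

$$e=G\xi+e',\qquad m'=m+G\xi,\qquad h'=h+h'',\qquad h''=(R'-R)q+z''.$$

Here $GG^{\mathsf T}=\Sigma-\Sigma'$, the vector $\xi$ is standard Gaussian, and $z''\sim\mathcal N(0,R'-R)$ is independent. By sufficiency, adding $m,\xi,h,h''$ to $\mathcal G'$ does not change the primed estimates. So we may take $\mathcal G\subset\mathcal G'$. Then $\mathbb E[\hat q'|\mathcal G]=\hat q$ and $\mathbb E[\hat\chi'|\mathcal G]=\hat\chi$.

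**Lemma 2.** Suppose only $\Sigma$ is refined. The conditional law of $\xi$ given $\mathcal G$ has a smooth positive density with respect to $\mathcal N(0,\mathrm{Id})$, with logarithmic gradient $G^{\mathsf T}\hat\chi'$. Consequently, $\mathbb E[\xi|\mathcal G]=G^{\mathsf T}\hat\chi$ and $\mathbb E[e|\mathcal G]=\Sigma\hat\chi$.

*Proof.* For a neuron, put $r(t)=\sqrt{A(t)}\,u(t)/\sigma+\zeta(t)$. Then

$$x(t+1)=(1-A(t))x(t)+\sigma\sqrt{A(t)}\,r(t).\tag{13}$$

So the data depend on $e$ only through $r$, whose Gaussian log-likelihood has gradient $\chi$ in $e$. For a linear unit, the log-likelihood of $h$ has gradient $\Lambda(h-Rq)=\chi$.

Differentiating under the integral, which the Gaussian tails permit, gives the first claim. Gaussian integration by parts gives the second. Taking $\Sigma'=0$ gives the third. ∎

Call random vectors $U,U'$ *orthogonal* if $\mathbb EUU'^{\mathsf T}=0$.

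**Lemma 3.** The inverses in (5) exist. Let $z^-=h^--R^-p$.

(a) The message $m^+$ is orthogonal to $z$. The error $q-m^+$ has second moment $\Sigma^+$. It is orthogonal to $m^+$ and to the outputs at times $\le0$.

(b) The noise $z^-$ has second moment $R^-$ and is orthogonal to $m$ and $e$.

(c) Refinement decreases $\mathcal E,\mathcal E_{[\theta]},\Sigma^+$ and increases $\mathcal F,R^-$. Also $\mathcal F,R^-\preceq\mathbb E\chi\chi^{\mathsf T}$.

*Proof.* Comparison with the best linear estimate from $h$ gives $R^{1/2}\mathcal ER^{1/2}\prec\mathrm{Id}$. By Lemma 2 with $G=\Sigma^{1/2}$, the matrix $\Sigma^{1/2}\mathcal F\Sigma^{1/2}$ is the covariance of $\mathbb E[\xi|\mathcal G]$. It is strictly less than $\mathrm{Id}$, because $\xi$ has a conditional density. So $\mathcal ER$ and $\mathcal F\Sigma$ have spectral radius less than 1.

(a) We have

$$q-m^+=(\mathrm{Id}-\mathcal ER)^{-1}(q-\hat q+\mathcal Ez).\tag{14}$$

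Since $\mathbb E(q-\hat q)z^{\mathsf T}=-\mathcal ER$, this is orthogonal to $z$, and hence so is $m^+$. By (14), $q-m^+$ is orthogonal to every $\mathcal G$-measurable vector that is orthogonal to $z$. This includes $m^+$ and the past outputs. Its second moment is therefore $\mathbb E(q-m^+)q^{\mathsf T}=\Sigma^+$.

(b) We have $z^-=(\mathrm{Id}-\mathcal F\Sigma)^{-1}(\hat\chi-\mathcal Fe)$. The score is centered and independent of $(m,e)$, so $z^-$ is orthogonal to $m$. Lemma 2 gives $\mathbb E\hat\chi e^{\mathsf T}=\mathcal F\Sigma$. Hence $z^-$ is orthogonal to $e$, and $\mathbb Ez^-\hat\chi^{\mathsf T}=\mathcal F$. Its second moment is thus $\mathcal F(\mathrm{Id}-\Sigma\mathcal F)^{-1}=R^-$.

(c) The claims on $\mathcal E$, $\mathcal E_{[\theta]}$ and $\mathcal F$ follow from Jensen's inequality.

The vector $m'^+-m^+$ is $\mathcal G'$-measurable and orthogonal to $z+z''$. By the proof of (a), it is orthogonal to $q-m'^+$. So $\Sigma^+-\Sigma'^+$ is its second moment.

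Next, $z'^-$ is orthogonal to $e=G\xi+e'$. Using $\mathbb E[e'|\mathcal G']=\Sigma'\hat\chi'$, we get

$$\mathbb Ez'^-\hat\chi^{\mathsf T}=\mathbb E\hat\chi'\hat\chi^{\mathsf T}=\mathcal F.$$

Hence $\mathbb Ez'^-(z^-)^{\mathsf T}=R^-$, and $R'^--R^-$ is the second moment of $z'^--z^-$. The same calculation with $\chi$ in place of $z'^-$ gives $R^-\preceq\mathbb E\chi\chi^{\mathsf T}$. ∎

Part (a) shows that $\Sigma^+$ is a valid error covariance in (4) for the next layer.

Define the information functions of the two layers by

$$\Psi_0(\Sigma,R)=I(q;y,h\mid m,\theta,x(\le s)),\qquad \Psi_1(\Sigma,R)=I(q;h\mid m,\Lambda).$$

**Lemma 4.** For fixed local data, $R'\succeq R$ and $\Sigma'\preceq\Sigma$,

$$\langle\mathcal E(\Sigma,R'),R'-R\rangle\le2[\Psi(\Sigma,R')-\Psi(\Sigma,R)]\le\langle\mathcal E(\Sigma,R),R'-R\rangle,$$

$$\langle\mathcal F(\Sigma,R),\Sigma-\Sigma'\rangle\le2[\Psi(\Sigma,R)-\Psi(\Sigma',R)]\le\langle\mathcal F(\Sigma',R),\Sigma-\Sigma'\rangle.$$

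The first bound also holds, label by label, for an increase of $\Gamma_\theta$.

*Proof.* The first difference is $I(q;h''|\mathcal G)$, so (11) applies. Additional reports are handled in the same way.

The vector $\xi$ is independent of the conditioning variables in $\Psi$. By the chain rule, the second difference is $\mathbb E\,D_{\rm KL}(\operatorname{law}(\xi|\mathcal G)\,\|\,\mathcal N(0,\mathrm{Id}))$. Apply (12) and Lemma 2. ∎

**Lemma 5.** The quantities $\mathcal E,\mathcal E_{[\theta]},\mathcal F,\Psi,\Sigma^+,R^-$ are jointly continuous in $(t_0,\Sigma,R)$, including at $t_0=\infty$.

*Proof.* For linear units, use (7) and $\Psi_1=\frac12\mathbb E\log\det(\mathrm{Id}+\Lambda^2\Sigma R)$.

For a neuron, the scores at times $t<s$ can be read off from $x(\le s)$ and $m$. The corresponding rows of $\mathcal F$ are therefore constant. In all other quantities, the past enters only through $U=(\theta,x(s),m(s),\dots,m(n))$. Along a convergent sequence of parameters, the law of $U$ converges by forgetting. We may assume that $U$ converges almost surely.

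Write $e=\Sigma^{1/2}\xi$. The remaining unknown is $\omega=(\xi,A(\ge s),\zeta(\ge s))$, which is independent of $U$ and has a fixed law. The future outputs are bounded functions of $(U,\Sigma,\omega)$. They converge almost surely, because the limiting states have densities.

The reports and $h$ amount to one observation $(R+\Gamma^T_\theta)^{1/2}q+Z$ with standard Gaussian $Z$. Posterior means and likelihoods are therefore explicit integrals over $\omega$. The outputs are bounded, $\chi$ has a fixed law with all moments finite, and the information density is bounded by a multiple of $1+\|Z\|$. Dominated convergence and uniform integrability give the claim. ∎

## Appendix C. Proofs of the Fixed-Point Theorems

### A. Proof of Theorem 1

The forecast increases with $s$, by Lemma 3(c) applied one frame at a time. It is fixed by the forward updates when $R=0$ and the reports are ignored. So the first round can only refine it. By Lemma 3(c) and induction, the iterates increase with $k$, $s$, $T$ and the sensor precisions.

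The same lemma gives $R_1,\mathcal F_0\preceq\delta\sigma^{-2}\mathrm{Id}$ and $R_0,\mathcal F_1\preceq g^2\delta\sigma^{-2}\mathrm{Id}$. Thus the iterates converge, and their limit is a fixed point by Lemma 5. This proves (a) and (b).

Each matrix $D$ in (c) is at most the second moment of the relevant output, which is $K$ or $g^2K$. By induction, $\Sigma_\ell$ and $\mathcal E_\ell$ vanish on frames $\le s$, while $R_\ell$ and $\mathcal F_\ell$ vanish on frames $>T$.

Let $\mathcal J=\{s+1,\dots,j\}$ with $T\le j\le n$. We claim that the $\mathcal J\times\mathcal J$ blocks obey a closed recursion. Since $q(\le s)$ is known, $R_{\mathcal{JJ}}q_{\mathcal J}+z_{\mathcal J}$ is a sufficient statistic for $h$. So the blocks of $\mathcal E$, $\mathcal E_{[\theta]}$ and $\mathcal F$ depend only on those of $\Sigma$ and $R$. Now expand

$$\Sigma^+=\sum_{i\ge0}(\mathcal ER)^i\mathcal E,\qquad R^-=\sum_{i\ge0}(\mathcal F\Sigma)^i\mathcal F.$$

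Every internal index of a nonzero term lies in $\{s+1,\dots,T\}$, which proves the claim.

This recursion and its forecast initialization do not involve $n$. By stationarity, they are unchanged when $s,T,j$ all increase by one. Taking $j=n-1$ gives (8). ∎

### B. Proof of Theorem 2

**Lemma 6.** Let $D_j,B_j\succeq0$ satisfy $\operatorname{Tr}D_j\le C$, $\sum_jD_j\preceq CK$ and $\sum_jB_j\preceq C\delta\,\mathrm{Id}$. Then

$$\sum_j\langle D_j,B_j\rangle\le C(1+n\delta)\delta^{1/4}.$$

*Proof.* Split the window into blocks of $L=\lceil\delta^{-1/4}\rceil$ frames, the last possibly shorter. Let $H$ project onto vectors that are constant on each block, and put $H^\perp=\mathrm{Id}-H$. Then

$$D_j\preceq2HD_jH+2H^\perp D_jH^\perp\preceq CH+2H^\perp D_jH^\perp.$$

The sum is therefore at most $C\delta\operatorname{Tr}H+C\delta\operatorname{Tr}(H^\perp K)$. Finally, $\operatorname{Tr}H\le1+n/L$, and $\operatorname{Tr}(H^\perp K)\le Cn(L\delta)^{1/3}$ by (9). ∎

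Let $\Psi_{\rm id}(\Sigma,R)=\frac12\log\det(\mathrm{Id}+\Sigma R)$. This is the information function of a linear unit with $\Lambda=1$. Its moments are

$$\mathcal E_{\rm id}=\Sigma(\mathrm{Id}+R\Sigma)^{-1},\qquad \mathcal F_{\rm id}=R(\mathrm{Id}+\Sigma R)^{-1}.$$

At a fixed point, (5) rearranges to

$$\mathcal E_\ell=\mathcal E_{\rm id}(\Sigma_\ell,R_\ell),\qquad \mathcal F_{1-\ell}=\mathcal F_{\rm id}(\Sigma_\ell,R_\ell).\tag{15}$$

Define the potential

$$\Phi_{s,T}(X)=\sum_{\ell=0}^1\big[\Psi_\ell(\Sigma_{1-\ell},R_\ell)-\Psi_{\rm id}(\Sigma_\ell,R_\ell)\big].$$

We follow $\Phi_{s,T}(X^{s,T})$ along the increasing path

$$(0,0)\to(0,1)\to\dots\to(0,n)\to(1,n)\to\dots\to(n,n).$$

It is zero at the start, where there are no reports and $R_\ell=0$. It is zero at the end, where all outputs are known and $\Sigma_\ell=0$.

Consider one step, and use primes for its endpoint. We first change the local data, then move $X$ to $X'$.

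*Changing the local data.* In a step $(0,T)\to(0,T+1)$, Lemmas 3(c) and 4 show that the potential rises by $a_T$, up to an error of at most

$$\frac12\sum_\theta\pi_\theta\big\langle\mathcal E_{[\theta]}-\mathcal E'_{[\theta]},\,\Gamma_\theta^{T+1}-\Gamma_\theta^T\big\rangle.\tag{16}$$

In a step $(s,n)\to(s+1,n)$, it falls by exactly $b_s$, by the chain rule. The old $\Sigma_1$ vanishes on frames $\le s$, so it remains valid for the new local data.

*Moving the fixed point.* Change the $R_\ell$ first and then the $\Sigma_\ell$. Every intermediate unit model lies between the two endpoint models in the refinement order.

By Lemma 4, the change in $R_\ell$ raises $2\Psi_\ell$ by an amount between $\langle\mathcal E'_\ell,R'_\ell-R_\ell\rangle$ and $\langle\mathcal E_\ell,R'_\ell-R_\ell\rangle$. By (15), it raises $2\Psi_{\rm id}(\Sigma_\ell,R_\ell)$ by an amount in the same interval. Similarly, the change in $\Sigma_\ell$ lowers $\Psi_{1-\ell}$ and $\Psi_{\rm id}(\Sigma_\ell,R_\ell)$ by amounts in a common interval. So the potential changes by at most

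$$\frac12\sum_\ell\Big[\langle\mathcal E_\ell-\mathcal E'_\ell,\,R'_\ell-R_\ell\rangle+\langle\Sigma_\ell-\Sigma'_\ell,\,\mathcal F'_{1-\ell}-\mathcal F_{1-\ell}\rangle\Big].\tag{17}$$

*Summing the errors.* By Theorem 1(c),

$$\operatorname{Tr}\big(D^{s,T}-D^{s+1,T+1}\big)=D^{s,T}(n,n)\le C.$$

Every step of the path lies between two such problems. The step $(0,T)\to(0,T+1)$ lies between $(0,T)$ and $(1,T+1)$. The step $(s,n)\to(s+1,n)$ lies between $(s,n-1)$ and $(s+1,n)$.

Thus each first factor in (16) and (17) has trace at most $C$. Both factors are positive semidefinite and telescope along the path, so Theorem 1 supplies the other hypotheses of Lemma 6. The total error is at most $C(1+n\delta)\delta^{1/4}$. ∎

## Appendix D. Proof of Theorem 3

We construct ideal arrays, with one row per unit, from a finite list of queries. A *forward query* $a$ has response $V_\ell a$, and a *backward query* has response $V_\ell^{\mathsf T}a$. Each query is a row-wise function of ideal columns already constructed. In order, the queries are:

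1. the outputs of the two layers at times $-t_0,\dots,n$;
2. the forecasts;
3. the columns of $m^+$ and $z^-$ in each round, computed with the exact estimation functions.

The ideal neurons use the true labels, initial states and private noises.

**Claim.** Each response equals an ideal column up to an error of norm $o_P(\sqrt N)$. In each layer, the ideal forward responses have i.i.d. centered Gaussian rows, with the limiting second moments of their queries. The same holds for the backward responses. The two families and the private variables are independent.

We use induction on the queries. Empirical inner products converge by the law of large numbers. Indeed, neuron rows are i.i.d. and square integrable, and linear rows are combinations of i.i.d. Gaussians with coefficients continuous in $\lambda_i$.

A new forward query is orthogonal to all earlier backward responses in its layer. It depends on them only through the current $z$, and it is orthogonal to $z$ by Lemma 3(a). Gaussian regression on $z$ gives the assertion. In the same way, Lemma 3(b) makes a backward query orthogonal to all earlier forward responses in its layer.

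Take a forward query to $V=V_\ell$. Subtract its limiting $L^2$ projection onto the earlier forward queries, and call the remainder $a$. If $\|a\|^2/N\to0$, linearity gives the response and no new query is made. Otherwise $\|a\|^2/N\to c^2>0$.

So far, $V$ is known on the span of the earlier forward remainders and the responses to the earlier backward remainders. These finitely many vectors are asymptotically orthogonal to each other and to $a$, and their normalized norms have positive limits. Hence the projection of $a$ onto their span is $o_P(\sqrt N)$.

Conditionally on the past, $V$ is Haar between the orthogonal complements of this span and of its image. Represent the resulting uniform direction as a normalized projection of a Gaussian vector. This gives

$$Va=cZ+o_P(\sqrt N),$$

with $Z\sim\mathcal N(0,\mathrm{Id}_N)$ independent of the past. Adding back the projection gives the ideal response. Backward queries are treated identically, and the claim follows.

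The first group of queries yields (3). By (10) and induction on time, the true states and outputs are within $o_P(\sqrt N)$ of the ideal ones. By Lemma 3, the ideal messages have the law (4) with the parameters (6). They satisfy Algorithm 1 up to $o_P(\sqrt N)$. For backward messages, this uses $h^-=R^-p+z^-$ and $V^{\mathsf T}p=q+o_P(\sqrt N)$.

Now approximate the neuron functions in $L^2$ by bounded Lipschitz functions, working from the last step to the first. An error made at one step is amplified by a factor that depends only on the functions already chosen for later steps. So the total error can be made smaller than $\epsilon$.

Finally, convergence as $t_0\to\infty$ follows from Lemma 5, applied first to each frame of the forecast and then to each round. ∎

## Appendix E. Proofs of the Main Results

### A. Two Bounds on the Information

Use the general sensors of Section II-A. Let $M^T_\theta$ be the Bayes error matrix per neuron of label $\theta$ in problem $(0,T)$. Let $N\mathcal I$ be the mutual information between the states and all reports in the window, given $W,\theta,x(0)$. Theorems 1 and 3 give

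$$M_\theta^T(t,t)\le\mathcal E^{0,T}_{[\theta]}(t,t)+o(1).\tag{18}$$

*Upper bound.* Apply the chain rule over reporting times, then (11) and (18):

$$\mathcal I\le\frac12\sum_{T<n}\sum_\theta\pi_\theta\langle M^T_\theta,\Gamma_\theta^{T+1}-\Gamma^T_\theta\rangle\le\sum_{T<n}a_T+o(1).\tag{19}$$

*Lower bound.* Given $W$ and $x(\le s)$, the coordinates of $x(s+1)$ are independent. Their laws are $P_0(\cdot\,|\,x_i(s),u_i(s))$, as specified by (1b).

In the neuron model for problem $(s,n)$, let $U=(\theta,x(0),\dots,x(s),m(0),\dots,m(n),h,y)$. Since $m(s)=u(s)$, the Donsker–Varadhan formula gives

$$I\big(x(s+1);y,h\mid m,\theta,x(\le s)\big)=\sup_\psi\mathbb E\Big[\psi(x(s+1),U)-\log\int e^{\psi(x',U)}P_0(dx'|x(s),u(s))\Big].\tag{20}$$

Bounded Lipschitz $\psi$ suffice, by truncation and approximation. The left side is a difference of two values of $\Psi_0$. By Lemma 5, it is arbitrarily close to $b_s$ for large $k$ and $t_0$. Choose a nearly optimal $\psi_s$ for each $s$.

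Define $Q$ sequentially. Given $x(0),\dots,x(s)$, run Algorithm 1 for problem $(s,n)$ to obtain the vectors $U_i$. Draw the $x_i(s+1)$ independently from the laws proportional to

$$e^{\psi_s(\cdot,U_i)}P_0(\cdot\,|\,x_i(s),u_i(s)).$$

Since $\psi_s$ is bounded, rejection sampling does this in expected time $O(N)$.

Evaluate the log-density of $Q$ relative to the prior at the true trajectory. It is the sum over $s$ and $i$ of the bracket in (20), which is bounded and Lipschitz. By Theorem 3, for any $\epsilon>0$ its expectation can be made at least $N(\sum_sb_s-\epsilon-o(1))$. The corresponding expectation for the posterior $P$ is $N\mathcal I$. Therefore

$$0\le\frac1N\mathbb E\,D_{\rm KL}(P\|Q)\le\mathcal I-\sum_{s<n}b_s+\epsilon+o(1).\tag{21}$$

Combining (19), (21) and Theorem 2 gives

$$\sum_{T<n}\sum_\theta\pi_\theta\big\langle\mathcal E^{0,T}_{[\theta]}-M^T_\theta,\,\Gamma_\theta^{T+1}-\Gamma^T_\theta\big\rangle\le C(1+n\delta)\delta^{1/4}+o(1).\tag{22}$$

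The matrices $\Gamma_\theta^{T+1}-\Gamma^T_\theta$ are diagonal. So by (18), every scalar term on the left is at least $-o(1)$.

We need two more facts. First, a root-mean-square error is an $L^2$ distance to a subspace and is at most 1. So (9) gives, for $D=\mathcal E^{0,T}_{[\theta]}$ or $D=M^T_\theta$,

$$|D(t,t)-D(t',t')|\le C(\delta|t-t'|)^{1/6}+o(1).\tag{23}$$

Second, Theorem 1 gives

$$\mathcal E^{0,T+1}_{[\theta]}(t+1,t+1)\ge\mathcal E^{1,T+1}_{[\theta]}(t+1,t+1)=\mathcal E^{0,T}_{[\theta]}(t,t).\tag{24}$$

In particular, $\mathsf{mse}_{\rm rec}(T|T)$ is nondecreasing.

### B. Proof of Theorem 4

For the sensors (1c), the left side of (22) is

$$\rho\gamma\delta\sum_{t<n}\big[\mathsf{mse}_{\rm rec}(t+1|t)-\mathsf{mmse}_{\rm rec}(t+1|t)\big].$$

Take $n=T+1$, divide by $\rho\gamma T\delta$, and apply (18) and (23). This proves (a).

Now take $n=T$. By (19), (21) and Theorem 2, $\mathcal I$ is within $CT\delta\cdot\delta^{1/4}+o(1)$ of

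$$\sum_{t<T}a_t=\frac{\rho\gamma\delta}2\sum_{t<T}\mathsf{mse}_{\rm rec}(t+1|t).$$

With (23), this proves (b). Substituting (19) and Theorem 2 into (21) proves (c). ∎

### C. Proof of Theorem 5

Suppose label $\theta$ has a report with delay $T+1-t$ and SNR $\varepsilon\delta$. Let $L=\lceil\delta^{-7/8}\rceil$ and $n=T+L$. In (22), keep only this report, at the $L$ steps starting from $T$. The retained differences are

$$\big(\mathcal E^{0,T+j}_{[\theta]}-M^{T+j}_\theta\big)(t+j,t+j),\qquad 0\le j<L.$$

Bound the first entry from below by (24). Bound the second from above using $M^{T+j}_\theta\preceq M^T_\theta$ and (23). This gives

$$\mathcal E^{0,T}_{[\theta]}(t,t)-M^T_\theta(t,t)\le\frac{C(1+\tau)\delta^{1/8}}{\pi_\theta\,\varepsilon}+C\delta^{1/48}+o(1).\tag{25}$$

*Filtering.* Apply (25) to the undelayed report, for which $t=T+1$. Then use (23).

*Smoothing.* Give the recorded neurons an extra report with delay $d=T+1-t$ and $\varepsilon=\gamma'-\gamma$. This lowers the Bayes error. By Theorem 1(a) and Lemma 3(c), the resulting SE error is at least the SE error for $(\gamma',\rho)$. Apply (25).

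*Hidden neurons.* Choose unrecorded neurons at random to be probes, so that probes make up a fraction $\rho'-\rho$ of the network. Give them only a delayed report, with $d=T+1-t$ and $\varepsilon\le\gamma$. A probe's Bayes error is at most $\mathsf{mmse}_{\rm hid}(t|T;\gamma,\rho)$.

The fixed point of this model is refined by the fixed point for $(\gamma,\rho')$. At the latter, a probe's own reports carry at most $\varepsilon\tau/2$ nats, by (11). Pinsker's inequality and $|v|\le1$ show that they reduce its error by at most $\varepsilon\tau$. So a probe's SE error is at least $\mathsf{mse}_{\rm hid}(t|T;\gamma,\rho')-\varepsilon\tau$. Apply (25), let $\delta\to0$, and then let $\varepsilon\to0$. ∎

### D. Proof of Theorem 6

Consider a block of $n\ge1/\delta$ frames beginning $t_0$ steps after the start, and relabel it $1,\dots,n$. Revealing $x(0)$ can only lower the error. By Theorem 4(a), the block average of $\mathsf{mmse}^*$ is at least

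$$\frac1n\sum_{t=1}^n\mathsf{mse}_{\rm rec}(t|t)-C\delta^{1/6}-o(1).\tag{26}$$

For the upper bound, (11) and the Markov property give

$$\frac{\rho\gamma\delta}2\sum_{t=1}^n\mathsf{mmse}^*(t)\le\mathcal I+\frac1NI\big(x(0);\,y(1),\dots,y(n)\mid W,\theta,y(\le0)\big).\tag{27}$$

The last mutual information is at most the expected divergence between two laws of $(A,r,y)$, with $r$ as in (13). The first is for the network started at $x(0)$, and the second is for the network restarted at zero.

Let $\tilde x$ solve (13) from $\tilde x(0)=0$, with the same $(A,r)$. The two laws differ only in the conditional means of the Gaussian variables $r(t)$ and $y(t)$. Since $\|W\|\le C$, their expected divergence is at most

$$C\delta\sum_{t=0}^n\mathbb E\|\phi(x(t))-\phi(\tilde x(t))\|^2.$$

Also $\mathbb E\|x(t)-\tilde x(t)\|^2\le CN(1-\delta)^t$. By (10), Lemma 1 and Theorem 3, the last term of (27) is at most

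$$C\delta\sum_{t\ge0}(1-\delta)^{t/3}+o(1)\le C+o(1).$$

With (19), (23) and (24), the block average of $\mathsf{mmse}^*$ is therefore at most

$$\mathsf{mse}_\infty+C\delta^{1/6}+\frac C{n\delta}+o(1).\tag{28}$$

Average (26) and (28) over consecutive blocks. Let $N\to\infty$, then $T\to\infty$, and finally $n\to\infty$. ∎
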